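\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\one}{\mathbf{1}}

\title{An Elementary Proof of Stability Conditions for Switched Linear
Systems with Markov Decision Process Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discrete-time switched linear systems whose mode is the state of
a finite Markov decision process (MDP). Suppose that each mode has a
geometrically decreasing Lyapunov function, that these functions are
comparable, and that the policy induces a Markov chain with a unique
stationary distribution. Wu, Cubuktepe, Djeumou, Xu, and Topcu proved that
the system is stable with probability one if, on stationary average, the
logarithmic decrease within modes exceeds the logarithmic increase at jumps.
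Their proof rests on the strong law of large numbers for Markov chains. We
give a short, self-contained proof of both the mode-independent and the
mode-dependent form of this theorem. It consists of one inequality for a
finite geometric sum of matrices and one passage to the limit, and it uses
no law of large numbers, martingale, or eigenvalue theory. The argument also
covers history-dependent transition probabilities that range over a compact
convex set for each mode, provided the condition holds for every admissible
transition matrix and each of its stationary distributions.
\end{abstract}

\begin{IEEEkeywords}
switched systems, Markov decision processes, almost sure stability
\end{IEEEkeywords}

\section{Introduction}
A switched linear system moves among finitely many linear dynamics, called
modes \cite{liberzon}. Such models arise, for example, in control over
unreliable networks \cite{cetinkaya}. Switching can destabilize a system in
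which every mode is stable, and average dwell-time conditions prevent this by
limiting how often the mode changes \cite{hespanha}.

When the designer influences the switching only through actions with random
outcomes, the mode is the state of a Markov decision process (MDP). Wu
\emph{et al.} \cite{wu2019,wu2020} introduced this model, called an MDP-JLS
in \cite{wu2020}. Fixing a policy turns it into a Markov jump linear system
(MJLS). The main stability result of \cite{wu2020} is a probabilistic
dwell-time condition for stability with probability one. It is stated with
mode-independent constants in \cite[Theorem~4]{wu2020} and with
mode-dependent constants in \cite[Theorem~5]{wu2020}, and it underlies the
linear programs for policy synthesis in that paper.

In this paper, we prove both statements from first principles. The Lyapunov
function is bounded by a random product, and the difficulty is to show that
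this product tends to zero. We sum its moments of a small order $\theta$. If
the sum diverges, a normalized partial sum gives a probability vector that
satisfies a simple inequality. As $\theta\to0$, this inequality says at order
zero that the limiting vector is stationary, and at order one that it
violates the stability condition.

\noindent{\bf Related work.}
The proof in \cite{wu2020} cuts a trajectory at its jump times, counts the
visits and jumps to each mode, and applies the strong law of large numbers
for Markov chains to these counts. That argument is brief once the strong law
is granted, but the strong law carries all of its probabilistic content. The
usual proof of the strong law \cite{bremaud} needs recurrence theory, the
strong Markov property, the strong law for independent excursions, and the
identification of excursion means with the stationary distribution. The
multiple Lyapunov function criteria of \cite{dellarossa} also rely on
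ergodic theory, through the Lyapunov exponent.

The use of small moments for almost sure stability is not new. For jump
linear systems it was developed by Fang, Loparo, and Feng \cite{fang}.
Khasminskii, Zhu, and Yin \cite{khasminskii} build Lyapunov functions of small
degree for switching diffusions by solving a Poisson equation. The argument
closest to ours is that of Bardet, Gu\'erin, and Malrieu
\cite[Propositions~4.1 and~4.2]{bardet} for irreducible chains in continuous
time. They control the moments by the Perron--Frobenius eigenvalue of a tilted
generator, sum the coordinates of the left eigenvector equation, and
differentiate using perturbation theory. We keep the tilting and the
summation of coordinates. In place of the eigenvector we use a normalized
finite sum, which adapts the averaging construction of invariant measures of
Krylov and Bogoliubov \cite{krylov}. This makes the Perron--Frobenius
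theorem, the spectral estimate of the moments, perturbation theory, and
irreducibility all unnecessary.

\noindent{\bf Contributions.}
The stability conditions are due to \cite{wu2020}, and the statement of
Lemma~\ref{lem:product} below is classical. What we add is the following.
\begin{itemize}
\item We prove both stability theorems under their original hypotheses. The
only limit theorem of probability that we use is monotone convergence.
\item We show that the same proof applies to uncertain, history-dependent
transition probabilities under a worst-case form of the condition.
\item We give systems for which the product bound is an equality, so that the
reduction to a scalar product loses nothing.
\end{itemize}
Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:problem}
states the hypotheses. Section~\ref{sec:main} contains the proofs; those of
the two theorems of \cite{wu2020} are complete at the end of
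Section~\ref{sec:dep}. Section~\ref{sec:examples} gives two examples, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
\emph{Notations:} Distributions on $S=\{1,\ldots,N\}$ are row vectors, and
inequalities between vectors are entrywise. The column vector of ones is
$\one$, expectation is $E[\cdot]$, and $\|\cdot\|$ is the maximum norm.

\subsection{Switched Linear Systems with MDP Switching}
Given matrices $A_1,\ldots,A_N\in\mathbb{R}^{n\times n}$, we study
\begin{equation}\label{eq:system}
x_{k+1}=A_{s_k}x_k,\qquad k\ge0,
\end{equation}
where $s_k\in S$ is the mode at time $k$.

\begin{definition}
An MDP-JLS is a system \eqref{eq:system} together with an MDP
$(S,\hat s,\Sigma,T)$. Here $s_0=\hat s$, the action set $\Sigma$ is finite,
and $T(i,\sigma,j)$ is the probability that action $\sigma$ leads from mode
$i$ to mode $j$.
\end{definition}

\subsection{Markov Jump Linear Systems}
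A policy $\pi$ chooses an available action $\sigma$ in mode $i$ with
probability $\pi(i,\sigma)$. The modes then form a discrete-time Markov chain
(DTMC) with transition matrix
\[
P_{ij}=\sum_{\sigma\in\Sigma}\pi(i,\sigma)T(i,\sigma,j),
\]
and \eqref{eq:system} is an MJLS. A distribution $p$ is \emph{stationary} if
$pP=p$. We write $e$ for the distribution concentrated at $\hat s$.

\begin{definition}
The system \eqref{eq:system} is stable with probability one if, for every
$x_0$, we have $\|x_k\|\to0$ with probability one.
\end{definition}

\begin{definition}
A Lyapunov function candidate is a family of continuous functions
$V_i:\mathbb{R}^n\to\mathbb{R}$, $i\in S$, with $V_i(0)=0$ and $V_i(x)>0$ for
$x\ne0$.
\end{definition}
The $V_i$ need not be quadratic, homogeneous, or radially unbounded.

\section{Problem Formulation}\label{sec:problem}
Following \cite{wu2020}, we are given constants $0<\alpha_i<1$ and $\mu_i>1$
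and a Lyapunov function candidate such that
\begin{align}
V_i(A_ix)&\le(1-\alpha_i)V_i(x),\label{eq:decrease}\\
V_j(x)&\le\mu_jV_i(x)\label{eq:compare}
\end{align}
for all $i,j\in S$ and $x\in\mathbb{R}^n$. For a stationary distribution
$p^\infty$, the probabilities of a jump into mode $j$ and of any jump are
\[
\overrightarrow{p_j}=\sum_{i\ne j}p_i^\infty P_{ij},
\qquad P_{jump}=\sum_j\overrightarrow{p_j}.
\]

\begin{problem}\label{problem}
Assume \eqref{eq:decrease} and \eqref{eq:compare}. Without using any result on
the long-run behavior of Markov chains, prove that the conditions of
\cite{wu2020}, namely \eqref{eq:ind} and \eqref{eq:dep} below, imply stability
with probability one.
\end{problem}

The standing assumption of \cite[Section~V]{wu2020} is that the MDP is an
ergodic unichain. We need only its consequence that the induced DTMC has a
unique stationary distribution. Transient modes and periodic chains are
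allowed.

\section{Stability with Probability One}\label{sec:main}
We now solve Problem~\ref{problem}. Define
\begin{equation}\label{eq:weights}
w_{ij}=\begin{cases}1-\alpha_i,&j=i,\\(1-\alpha_i)\mu_j,&j\ne i,\end{cases}
\end{equation}
and
\begin{equation}\label{eq:G}
G_0=1,\qquad G_k=w_{s_0s_1}w_{s_1s_2}\cdots w_{s_{k-1}s_k}.
\end{equation}
By \eqref{eq:decrease} and \eqref{eq:compare}, $V_j(A_ix)\le w_{ij}V_i(x)$.
Hence every trajectory satisfies
\begin{equation}\label{eq:bound}
V_{s_k}(x_k)\le G_kV_{\hat s}(x_0).
\end{equation}

\subsection{Convergence of the Product and the State}
The first lemma contains all of the probability in the proof.

\begin{lemma}\label{lem:product}
Let $(s_k)$ be a DTMC on $S$ with transition matrix $P$ and $s_0=\hat s$.
Define $G_k$ by \eqref{eq:G} from arbitrary weights $w_{ij}>0$. If
\[
\lambda(p):=\sum_{i,j}p_iP_{ij}\ln w_{ij}<0
\]
for every stationary distribution $p$, then $G_k\to0$ with probability one.
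\end{lemma}

\begin{proof}
For $\theta>0$, let $M_\theta$ be the matrix with entries
$P_{ij}w_{ij}^\theta$. Summing over paths gives
$E[G_k^\theta]=eM_\theta^k\one$. If $\sum_keM_\theta^k\one$ is finite for some
$\theta$, then $\sum_kG_k^\theta$ has finite expectation. It is therefore
finite with probability one, and $G_k\to0$.

Suppose instead that the series diverges for every $\theta>0$. For each
$\theta$, choose $K$ so large that
\[
u=e(I+M_\theta+\cdots+M_\theta^K)
\]
has $u\one\ge\theta^{-2}$. Since $uM_\theta+e=u+eM_\theta^{K+1}\ge u$, the
distribution $q_\theta=u/(u\one)$ satisfies
\begin{equation}\label{eq:key}
q_\theta\le q_\theta M_\theta+\theta^2e.
\end{equation}
By compactness, $q_\theta$ converges to a distribution $p$ along some sequence
$\theta\to0$. As $M_\theta\to P$, \eqref{eq:key} gives $p\le pP$. Both sides
sum to one, so $p$ is stationary.

Now sum the entries of \eqref{eq:key}, subtract $1$, and divide by $\theta$:
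\begin{equation}\label{eq:first}
0\le\sum_{i,j}(q_\theta)_iP_{ij}\frac{w_{ij}^\theta-1}{\theta}+\theta.
\end{equation}
Along the same sequence, the right side tends to $\lambda(p)<0$, a
contradiction.
\end{proof}

For quadratic $V_i$, it is clear from \eqref{eq:bound} that $G_k\to0$ implies
$x_k\to0$. A rescaling gives the same conclusion for every candidate.

\begin{lemma}\label{lem:state}
Assume \eqref{eq:decrease} and \eqref{eq:compare}, and use the weights
\eqref{eq:weights}. Along any mode sequence with $G_k\to0$, we have $x_k\to0$
for every $x_0$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and let $k$ be a time with $\|x_k\|\ge\varepsilon$. By
linearity, the trajectory that starts at $(\varepsilon/\|x_k\|)x_0$ has norm
$\varepsilon$ at time $k$. Applying \eqref{eq:bound} to it gives
\[
\min_{i\in S,\ \|y\|=\varepsilon}V_i(y)\le
G_k\max_{\|y\|\le\|x_0\|}V_{\hat s}(y).
\]
The minimum is positive, the maximum is finite, and neither depends on $k$.
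Since $G_k\to0$, there are only finitely many such $k$.
\end{proof}

\subsection{Stability with Mode-Independent Conditions}
\begin{thm}[{\cite[Theorem~4]{wu2020}}]\label{thm:ind}
Let an MDP-JLS have a Lyapunov function candidate that satisfies
\eqref{eq:decrease} and \eqref{eq:compare} with $\alpha_i=\alpha\in(0,1)$ and
$\mu_i=\mu>1$ for all $i$. If a policy induces a DTMC with a unique stationary
distribution and
\begin{equation}\label{eq:ind}
P_{jump}<\frac{\ln\frac1{1-\alpha}}{\ln\mu},
\end{equation}
then the resulting MJLS is stable with probability one.
\end{thm}

\begin{proof}
The weights \eqref{eq:weights} give
$\lambda(p^\infty)=\ln(1-\alpha)+P_{jump}\ln\mu$, which is negative by
\eqref{eq:ind}. Apply Lemmas~\ref{lem:product} and~\ref{lem:state}.
\end{proof}

\subsection{Stability with Mode-Dependent Conditions}\label{sec:dep}
\begin{thm}[{\cite[Theorem~5]{wu2020}}]\label{thm:dep}
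Let an MDP-JLS have a Lyapunov function candidate that satisfies
\eqref{eq:decrease} and \eqref{eq:compare} with $\alpha_i\in(0,1)$ and
$\mu_i>1$. If a policy induces a DTMC with a unique stationary distribution
$p^\infty$ and
\begin{equation}\label{eq:dep}
\sum_{i\in S}\bigl(\overrightarrow{p_i}\ln\mu_i
+p_i^\infty\ln(1-\alpha_i)\bigr)<0,
\end{equation}
then the resulting MJLS is stable with probability one.
\end{thm}

\begin{proof}
The rows of $P$ sum to one, so the weights \eqref{eq:weights} give
\[
\lambda(p^\infty)=\sum_ip_i^\infty\ln(1-\alpha_i)
+\sum_j\ln\mu_j\sum_{i\ne j}p_i^\infty P_{ij}.
\]
This is the left side of \eqref{eq:dep}. Apply Lemmas~\ref{lem:product}
and~\ref{lem:state}.
\end{proof}

In both theorems, the same proof works without uniqueness if the condition
holds for every stationary distribution.

\subsection{Stability with Imperfect Model Knowledge}
The proof of Lemma~\ref{lem:product} never asks whether the frequencies of
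visits or jumps converge. It therefore extends to mode processes for which
they need not.

\begin{thm}\label{thm:robust}
Assume \eqref{eq:decrease} and \eqref{eq:compare}, and use the weights
\eqref{eq:weights}. For each $i\in S$, let $U_i$ be a nonempty compact convex
set of distributions. Let $(s_k)$ be a random mode sequence with $s_0=\hat s$
such that, given any history $(s_0,\ldots,s_k)$ of positive probability, the
conditional distribution of $s_{k+1}$ lies in $U_{s_k}$. Suppose that
\begin{equation}\label{eq:robust}
\sum_{i,j}p_iQ_{ij}\ln w_{ij}<0
\end{equation}
for every matrix $Q$ with $i$th row in $U_i$ for all $i$, and every
distribution $p$ with $pQ=p$. Then \eqref{eq:system} is stable with
probability one.
\end{thm}

\begin{proof}
As before, it suffices to show that $\sum_kE[G_k^\theta]$ is finite for some
$\theta>0$. Suppose not. For each $\theta$, put
\[
u_i=\sum_{k=0}^KE\bigl[G_k^\theta1_{\{s_k=i\}}\bigr],
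\]
with $K$ so large that $u\one\ge\theta^{-2}$, and let $q_\theta=u/(u\one)$.

Give each history $(s_0,\ldots,s_k)$ with $k\le K$ a mass equal to its
probability times $G_k^\theta$. The histories that end in $i$ have total mass
$u_i$. Let the $i$th row of $Q_\theta$ be the average, with these masses, of
their conditional distributions of the next mode. By convexity it lies in
$U_i$. If $u_i=0$, take any element of $U_i$. Then
\[
\sum_iu_i(Q_\theta)_{ij}w_{ij}^\theta
=\sum_{k=1}^{K+1}E\bigl[G_k^\theta1_{\{s_k=j\}}\bigr]\ge u_j-e_j.
\]
Thus \eqref{eq:key} and \eqref{eq:first} hold with $Q_\theta$ in place of $P$.
Along some sequence $\theta\to0$, the pair $(q_\theta,Q_\theta)$ converges to
a pair $(p,Q)$, and the $i$th row of $Q$ lies in $U_i$. In the limit,
\eqref{eq:key} gives $pQ=p$, and \eqref{eq:first} contradicts
\eqref{eq:robust}.
\end{proof}

For example, suppose that a policy induces the matrix $\bar P$ in an estimated
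MDP, and that each true transition probability stays within $\Delta$ of its
estimate, with errors that may vary with time and history. Take for $U_i$ the
set of distributions within $\Delta$, entrywise, of the $i$th row of $\bar P$.
Substitute $F_{ij}=p_iQ_{ij}$, as in the linear programs of \cite{wu2020}.
Then \eqref{eq:robust} holds if the following linear program in $F$ and $p$
has a negative optimal value:
\begin{align*}
\text{maximize}\quad&\textstyle\sum_{i,j}F_{ij}\ln w_{ij}\\
\text{subject to}\quad&\textstyle\sum_jF_{ij}=\sum_jF_{ji}=p_i,\quad p\one=1,\\
&F_{ij}\ge0,\quad|F_{ij}-p_i\bar P_{ij}|\le\Delta p_i,\quad i,j\in S.
\end{align*}
Worst-case linear programs over long-run frequencies were used in
\cite{cetinkaya} for a different model of uncertainty.

\section{Examples}\label{sec:examples}
The first example shows that Theorem~\ref{thm:dep} is no easier than its
scalar counterpart. The second shows why the exponent $\theta$ must be allowed
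to be small.

\subsection{Equality Example}
Let the constants $\alpha_i\in(0,1)$ and $\mu_i>1$ be arbitrary, let $n=N$,
and let $b_1,\ldots,b_N$ be the standard basis of $\mathbb{R}^N$. Define
\begin{align*}
A_iy&=(1-\alpha_i)\Bigl(y_i+\mu_i\sum_{j\ne i}y_j\Bigr)b_i,\\
V_i(y)&=|y_i|+\mu_i\sum_{j\ne i}|y_j|.
\end{align*}
The triangle inequality gives \eqref{eq:decrease}, and
$V_j(y)\le\mu_j\sum_l|y_l|\le\mu_jV_i(y)$ gives \eqref{eq:compare}. For
$y\ge0$ we have $A_iy=(1-\alpha_i)V_i(y)b_i\ge0$, and so
$V_j(A_iy)=w_{ij}V_i(y)$. Starting from $x_0=b_{\hat s}$, we obtain
\[
V_{s_k}(x_k)=G_k,\qquad\|x_{k+1}\|=(1-\alpha_{s_k})G_k.
\]
Hence Theorem~\ref{thm:dep} in turn implies Lemma~\ref{lem:product} for the
weights \eqref{eq:weights} and chains with a unique stationary distribution.

For such a chain, suppose that the left side of \eqref{eq:dep} is positive.
Then Lemma~\ref{lem:product}, applied to the weights $1/w_{ij}$, shows that
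this trajectory has $\|x_k\|\to\infty$ with probability one. The thresholds in
\eqref{eq:ind} and \eqref{eq:dep} therefore cannot be raised in general.

\subsection{Two-Mode Example}
In the system above, take $N=2$, $\alpha_i=1/2$, $\mu_i=16$, and
\[
P=\begin{bmatrix}4/5&1/5\\1/5&4/5\end{bmatrix}.
\]
Since $P_{jump}=1/5<1/4=\ln2/\ln16$, Theorem~\ref{thm:ind} gives stability
with probability one. Both rows of $M_\theta$ have the same sum, so
\[
E[G_k^\theta]=\left(\frac{4+16^\theta}{5\cdot2^\theta}\right)^k.
\]
The base is $13$ at $\theta=2$ and $2$ at $\theta=1$. Thus the system is not
mean-square stable, and even $E[V_{s_k}(x_k)]$ diverges. At $\theta=1/8$ the
base is about $0.993$, and the series in the proof of Lemma~\ref{lem:product}
converges.

\section{Conclusion}\label{sec:conclusion}
We have derived both conditions of \cite{wu2020} for stability with
probability one from the single inequality \eqref{eq:key}, without the ergodic
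or spectral theory of Markov chains. The same inequality handles
history-dependent transition probabilities in compact convex sets, under the
worst-case condition \eqref{eq:robust}. The proof uses the finiteness of the
mode set, and it does not produce an explicit exponent $\theta$. Extending it
to countably many modes would require, among other things, a tightness
estimate for the vectors $q_\theta$.

\end{document}
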